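# Beyond Local Optima: Near-Optimal Likelihood for Low-Rank + Diagonal Models with Extra Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum-likelihood factor analysis fits a covariance matrix by a nonnegative diagonal matrix plus a positive semidefinite matrix of rank $k$. We give a deterministic alternating spectral method with a global guarantee for every positive definite $n\times n$ input. Using $O(k^2\log(n\kappa/\delta))$ factors, where $\kappa$ is at most the condition number, it comes within an additive $\delta$ of the best $k$-factor log-likelihood. It requires $O(nk\log^2(n\kappa/\delta))$ exact eigendecompositions and assumes no spectral gap, incoherence or model fit. A similar guarantee follows in the Frobenius norm when the diagonal is unrestricted. Unless P = NP, polynomial-time methods need extra factors to reach inverse-polynomial accuracy. The problem is NP-hard with one factor, and allowing $k(\log n)^c$ factors leaves it NP-hard for every constant $c$. Both hardness results hold at condition number at most 2.

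## 1. Introduction

A low-rank plus diagonal (LRPD) covariance model has the form $\Sigma=D+UU^\top$. The columns of $U$ are common factors, and the diagonal matrix $D$ holds the variance particular to each variable. Since Lawley [1], the standard measure of its fit to a covariance $S\succ0$ has been the Gaussian likelihood, or equivalently the loss
$$\mathcal L(S,\Sigma)=\operatorname{tr}(\Sigma^{-1}S)-\log\det(\Sigma^{-1}S)-n .$$
Call $\Sigma=D+UU^\top\succ0$ a *$k$-factor model* if $D\succeq0$ and $U$ has at most $k$ columns. Write $\mathrm{OPT}_k(S)$ for the infimum of the loss over these models.

Yeon and Anitescu [2] study an iteration, Alt, that alternates spectral truncation with a diagonal update to reduce the Frobenius error. Their convergence analysis concerns exactly LRPD inputs, and they report that gradient descent on the likelihood is slow and sensitive to initialization. We ask whether a spectral alternation can handle the likelihood itself, globally and on arbitrary inputs.

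The usual likelihood algorithms are local methods [3, 4, 5, 6]. Convex relaxations recover a true model under incoherence conditions [7, 8]. For the Frobenius loss, Musco, Musco and Woodruff [9] obtain additive squared error $\varepsilon\|S\|_F^2$ with rank $O(k/\varepsilon)$. They also obtain relative error $1+\varepsilon$ in time exponential in $k$ and $1/\varepsilon$, under bounds on the entries. Tunçel, Vavasis and Xu [10] show that exact decomposition takes polynomial time for fixed rank and is NP-hard when the rank is part of the input. These results give no global likelihood guarantee for arbitrary $S$, and they do not settle the complexity of finding the best fit at fixed rank.

We add one operation to the alternation: a Cholesky pivot on a variable that carries too much of the current factors or residual. For every $S\succ0$, the resulting method returns a model $\widehat\Sigma$ with
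$$\mathcal L(S,\widehat\Sigma)\le \mathrm{OPT}_k(S)+\delta\qquad\text{and}\qquad O\big(k^2\log(n\kappa/\delta)\big)\text{ factors}.$$
The coefficient of $\mathrm{OPT}_k$ is one, and both parts of the model are positive semidefinite. The main tool is a certificate: two checkable conditions on the rows of an iterate bound its loss against that of every $k$-factor model. We also prove that the one-factor problem is NP-hard, and that $k^2$ cannot be replaced by $k$ times a power of $\log n$ unless P = NP. The exact dependence on $k$ remains open. Our upper bound is in exact arithmetic, has large constants, and is informative when $k^2\log(n\kappa/\delta)\ll n$.

Several ingredients are borrowed. The diagonal update is classical, and its majorization proof follows the difference-of-convex approach of [6]. The shrinkage rule is the nonnegative garrote [11], and decreasing thresholds appear in [12]. Partial Cholesky factors with a diagonal correction are used in [13]. Charging the removal of high-leverage rows to a determinant follows the approach to outlier removal in [14].

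Section 2 presents the algorithm and its descent properties. Section 3 proves the certificates and the main theorem. Section 4 applies them to Frobenius approximation, and Section 5 gives the hardness results.

## 2. LRPD likelihood decomposition

The loss and the class of models are invariant under diagonal rescaling. In Sections 2 and 3 we therefore take $S$ to have unit diagonal and put $\kappa=1/\lambda_{\min}(S)$. This is at most the condition number of the unscaled input.

Eigenvalues are listed in decreasing order, and $S/T$ is the Schur complement of $S_{TT}$. Let $h(t)=t-1-\log t$, so that $\mathcal L(S,\Sigma)=\sum_j h(\lambda_j(\Sigma^{-1}S))$. We often use
$$h(1+t)\ge \frac{t^2}{2(1+t_+)}\qquad(t>-1).\tag{2.1}$$

By continuity, the infimum defining $\mathrm{OPT}_k$ may be restricted to $D\succ0$. The inverses of these models are exactly the positive definite matrices $\Psi-Y$ with $\Psi$ diagonal, $Y\succeq0$ and $\operatorname{rank}Y\le k$. Here $\Psi=D^{-1}$.

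We begin with two classical ways to add factors [1, 3].

**Proposition 2.1 (Spectral factors and pivots).**

1. Fix a diagonal $D\succ0$, and let $(b_j,v_j)$ be the eigenpairs of $B=D^{-1/2}SD^{-1/2}$. The least loss with diagonal $D$ and $r$ factors is
$$\sum_jh(b_j)-\sum_{j\le r}h(\max\{b_j,1\}).\tag{2.2}$$
It is attained by $UU^\top=D^{1/2}\sum_{j\le r}(b_j-1)_+v_jv_j^\top D^{1/2}$.
2. For every index set $T$, we have $\mathrm{OPT}_k(S/T)\le\mathrm{OPT}_k(S)$. An $r$-factor model $\Sigma'$ for $S/T$ extends, with the same loss, to the $(r+|T|)$-factor model
$$S_{:T}S_{TT}^{-1}S_{T:}+(0\oplus\Sigma').$$

*Proof.* For part 1, the eigenvalues $\theta_j$ of $\Sigma^{-1}S$ are those of $B$ minus a positive semidefinite matrix of rank at most $r$. Hence $b_j\ge\theta_j\ge b_{j+r}$. Treating eigenvalues below and above 1 separately gives the lower bound (2.2). The stated choice attains it.

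For part 2, let $V=T^c$. The Gaussian chain rule reads
$$\mathcal L(S,\Sigma)=\mathcal L(S_{TT},\Sigma_{TT})+\mathcal L(S/T,\Sigma/T)+\big\|(\Sigma/T)^{-1/2}(S_{VT}S_{TT}^{-1}-\Sigma_{VT}\Sigma_{TT}^{-1})S_{TT}^{1/2}\big\|_F^2 .$$
If $\Sigma^{-1}=\Psi-Y$, then $(\Sigma/T)^{-1}=\Psi_{VV}-Y_{VV}$, so $\Sigma/T$ is again a $k$-factor model. This proves the inequality. For the extended model, the first and third terms vanish. ∎

**Remark 2.2.** Pivots can help where leading eigenvectors do little. Take $S=(1+\gamma)I-\gamma\mathbf 1\mathbf 1^\top$ with $0<\gamma<1/(n-1)$, and $D=I$. One spectral factor lowers the loss by $h(1+\gamma)\le\gamma^2/2$. One pivot lowers it by $(n-1)\gamma^2$.

The algorithm combines the two operations under a decreasing threshold $\eta$. Set $\eta_0=2^{-8}$. The part of an eigenvalue $b$ that is left in the residual is
$$\rho_\eta(b)=\begin{cases}b-1,& b\le1+\eta,\\ \eta,& b>1+\eta,\ \eta>\eta_0,\\ \eta^2/(b-1),& b>1+\eta,\ \eta\le\eta_0.\end{cases}$$
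Put $\tau=\log(2n\kappa/\delta)$ and $m=\lceil c_0k\tau\rceil$, where $c_0$ is a sufficiently large absolute constant.

> **Algorithm 1 (Pivoted Alt).**
>
> Start with $T=\emptyset$, $D=I$, and $\eta$ the least power of two that is at least $n$.
>
> Repeat at most $c_0nk\tau^2$ times, while $|T|\le c_0k^2\tau$:
>
> 1. Diagonalize $B=D^{-1/2}(S/T)D^{-1/2}$. Record the model of Proposition 2.1 with pivots $T$ and $m$ spectral factors. Stop if $|T|=n$.
> 2. Set $R=\rho_\eta(B)$. Let $P$ be the spectral projector of $B$ for $(1+\eta,\infty)$.
> 3. Perform the first applicable step.
>    - *Diagonal step.* If $\sum_i|R_{ii}|>\eta$, set $D_{ii}\leftarrow D_{ii}(1+R_{ii})$ for all $i\notin T$.
>    - *Pivot step.* If $\eta\le\eta_0$ and some $i$ has $P_{ii}+\|Re_i\|^2/\eta^2>1/(20k)$, add $i$ to $T$ and delete $D_{ii}$.
>    - *Halving step.* Set $\eta\leftarrow\eta/2$.
>
> Return the recorded model of least loss.

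The diagonal step is the Alt update $D\leftarrow\operatorname{diag}(S/T-L)$, with low-rank part $L=D^{1/2}(B-I-R)D^{1/2}\succeq0$. It keeps $D$ positive because $I+R\succ0$.

**Theorem 2.3 (Global guarantee for Pivoted Alt).** Let $S\succ0$, $1\le k\le n$ and $0<\delta\le1/2$. In exact arithmetic, Algorithm 1 uses $O(nk\tau^2)$ eigendecompositions and retur a model $\widehat\Sigma$ with $O(k^2\tau)$ factors such that
$$\mathcal L(S,\widehat\Sigma)\le\mathrm{OPT}_k(S)+\delta .$$

The output has zero diagonal part on $T$. Adding a small multiple of $I$ makes that part positive, at an arbitrarily small cost in loss.

The proof, completed in Section 3, uses a potential. Define
$$f_\eta(b)=\int_1^b\rho_\eta(t)\,\frac{dt}{t},\qquad w_\eta=h-f_\eta,\qquad \Phi=\sum_jh(b_j)-\sum_{j\le m}w_\eta(b_j),$$
where $b_j$ are the eigenvalues of the current $B$. Since $w_\eta'(b)=1-(1+\rho_\eta(b))/b$, the function $w_\eta$ is $C^1$, convex and nondecreasing. It vanishes on $(0,1+\eta]$. Also $w_{\eta/2}\ge w_\eta$, so halving never increases $\Phi$.

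Call a state $(T,D,\eta)$ *regular* if $\operatorname{rank}P<m$. At a regular state, $\Phi=\operatorname{tr}f_\eta(B)$. If $\ell$ denotes the recorded loss, then (2.2) gives
$$\ell\le\Phi\ \text{ at every state},\qquad \ell\le\Phi-m\,h(1+\eta)\ \text{ at an irregular state}.\tag{2.3}$$

**Lemma 2.4 (Descent by a diagonal step).** Let $w$ be $C^1$, convex and nondecreasing. Suppose $M=B-\sum_{j\le r}b_jw'(b_j)v_jv_j^\top\succ0$. Replacing $D$ by $D\operatorname{diag}(M)$ lowers $\sum_jh(b_j)-\sum_{j\le r}w(b_j)$ by at least $\sum_ih(M_{ii})$.

In particular, a diagonal step from a regular state lowers $\Phi$ by at least $\eta^2/(2n(1+\eta))$.

*Proof.* Replace $D$ by $D\Psi^{-1}$, with $\Psi\succ0$ diagonal. The new eigenvalues are those of $X=B^{1/2}\Psi B^{1/2}$. Ky Fan's weak majorization and convexity give
$$\sum_{j\le r}w(\lambda_j(X))\ge\sum_{j\le r}w(v_j^\top Xv_j)\ge\sum_{j\le r}w(b_j)+\langle B-M,\Psi-I\rangle .$$
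Thus the objective changes by at most $\sum_i[(\Psi_{ii}-1)M_{ii}-\log\Psi_{ii}]$. For $\Psi_{ii}=1/M_{ii}$, this equals $-\sum_ih(M_{ii})$.

At a regular state, take $w=w_\eta$ and $r=m$. Then $M=I+R$. The last claim follows from (2.1), $R\preceq\eta I$ and $\sum_iR_{ii}^2>\eta^2/n$. ∎

**Lemma 2.5 (Descent by a pivot).** A pivot step from a regular state preserves regularity and lowers $\Phi$ by at least $\eta^2/(540k)$.

*Proof.* The new matrix is $B'=B/\{i\}$. Its inverse is a principal submatrix of $B^{-1}$, so $b_j\ge b'_j\ge b_{j+1}$. This preserves regularity.

Call $\chi$ *V-shaped* if $\chi(1)=0$ and $\chi$ is nonincreasing below 1 and nondecreasing above 1. Interlacing gives $\operatorname{tr}\chi(B')\le\operatorname{tr}\chi(B)$ for every such function. Hence the decrease $g$ in $\Phi$ satisfies
$$g\ge\operatorname{tr}\chi(B)-\operatorname{tr}\chi(B')\quad\text{whenever }f_\eta-\chi\text{ is V-shaped}.\tag{2.4}$$

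*Residual row.* Take $\chi(b)=h(\min\{b,1+\eta\})$. Put $p=\operatorname{rank}P$, $R^0=(I-P)R$ and $B_0=I+R^0$. Then
$$\operatorname{tr}\chi(B)=p\,h(1+\eta)+\operatorname{tr}h(B_0).$$
The matrix $B_0^{-1}-B^{-1}$ is positive semidefinite of rank $p$. Passing to principal submatrices gives $b'_j\ge\lambda_j(B_0/\{i\})\ge b'_{j+p}$, and therefore
$$\operatorname{tr}\chi(B')\le p\,h(1+\eta)+\operatorname{tr}h(B_0/\{i\}).$$
Computing the trace and determinant of the Schur complement, we obtain
$$g\ge h(1+R^0_{ii})+\frac{\sum_{j\ne i}(R^0_{ij})^2}{1+R^0_{ii}}\ge\frac{\|R^0e_i\|^2}{3}.$$

*Leverage.* Write $x=1-1/b$, and take $\chi(b)=\frac{\eta^2}{4}\log\max\{1,2x/\eta\}$. For $b>1$,
$$df_\eta/dx=b\,\rho_\eta(b)\ge\min\{x,\eta^2/x\}.$$
This is at least $\eta^2/(4x)$ when $x>\eta/2$, so (2.4) applies.

Define $N=\max\{I,2(I-B^{-1})/\eta\}$ by spectral calculus. Let $N'$ be $N$ with row and column $i$ deleted. It dominates both $I$ and $2(I-B'^{-1})/\eta$. Comparing ordered eigenvalues gives
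$$g\ge\frac{\eta^2}{4}\log\frac{\det N}{\det N'}=-\frac{\eta^2}{4}\log (N^{-1})_{ii}.$$
On the range of $P$, the eigenvalues of $N^{-1}$ are at most $(1+\eta)/2\le2/3$. Thus $N^{-1}\preceq I-P/3$ and $g\ge\eta^2P_{ii}/12$.

Finally, $\|Re_i\|^2\le\|R^0e_i\|^2+\eta^2P_{ii}$. The pivot test gives
$$\eta^2/(20k)<2\eta^2P_{ii}+\|R^0e_i\|^2\le27g .\qquad∎$$

## 3. Global optimality certificates

We now bound the loss at a halving step against every $k$-factor model. Write $\|Z\|_{(k)}$ for the sum of the $k$ largest singular values of $Z$, padded with zeros if necessary.

**Theorem 3.1 (Certificate at a small threshold).** Let $B\succ0$ and $0<\eta\le\eta_0$. Define $R$ and $P$ as in Algorithm 1, and put $\Sigma=B-R$. Suppose
$$\sum_i|R_{ii}|\le\eta,\qquad P_{ii}+\frac{\|Re_i\|^2}{\eta^2}\le\frac1{20k}\quad\text{for all }i.\tag{3.1}$$

1. Every $k$-factor model $\Sigma_*$ with positive diagonal part and $\mathcal L(B,\Sigma_*)\le\mathcal L(B,\Sigma)$ satisfies
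$$\|\Sigma^{-1}-\Sigma_*^{-1}\|_{(k)}\le27k\eta,\qquad \mathcal L(B,\Sigma)\le\mathcal L(B,\Sigma_*)+325k\eta^2 .$$
2. Let $\ell_\eta=\sum_{b_j\le1+\eta}h(b_j)$. If $\ell_\eta>\mathrm{OPT}_k(B)$, then
$$\ell_\eta\le\mathrm{OPT}_k(B)+325k\eta^2,\qquad\operatorname{rank}P\le10^8k .$$

The difficulty is that the diagonal and low-rank parts of a competitor may be huge and nearly cancel. The next lemma shows that this can matter on only $2k$ coordinates, and removes them by an oblique projection.

**Lemma 3.2 (Bound on descent directions).** Let a symmetric $R$ and an orthogonal projector $P$ satisfy (3.1) for some $\eta>0$. Let $R_+$ be the positive part of $R$, and let $\Lambda\succeq0$ satisfy $P\Lambda=\Lambda$. Assume
$$R\preceq\eta I,\qquad R_+^{1/2}\Lambda R_+^{1/2}\preceq\eta^2I,\qquad\langle R,\Lambda\rangle\ge0 .$$
Let $Z=Y-\Lambda-\Delta$, where $Y\succeq0$ has rank at most $k$ and $\Delta$ is diagonal. Then, with $z=\|Z\|_{(k)}$,
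$$\langle R,Z\rangle\le k\eta^2+12\eta z,\qquad\sigma_{4k}(\Lambda)\le\frac{7z}{2k}.$$

*Proof.* Let $J$ index the $2k$ largest values $|\Delta_{ii}|$, or all coordinates if there are fewer. Write $\Delta=\Delta_1+\Delta_2$, with $\Delta_1$ supported on $J$ and $\Delta_2$ on $J^c$. Put $a=\|\Delta_2\|_2$.

Let $E$ consist of the columns of $I$ indexed by $J$. Since $\operatorname{tr}P_{JJ}\le1/10$, we may define
$$F=(I-P)E\,(I-P_{JJ})^{-1}.$$
Then $E^\top F=I$, $\Lambda F=0$ and $F^\top F=(I-P_{JJ})^{-1}$. If $\Gamma$ consists of the rows of $F$ outside $J$, it follows that
$$\|F\|_2^2\le10/9,\qquad\|\Gamma\|_F^2\le1/9 .$$

*The diagonal is small outside $J$.* If $a>0$, then $|J|=2k$, and
$$\Delta_{JJ}-F^\top YF=-F^\top ZF-\Gamma^\top\Delta_{J^cJ^c}\Gamma .$$
By the Eckart–Young–Mirsky theorem, the left side has nuclear norm at least $ka$. The right side has nuclear norm at most $20z/9+a/9$. Hence $ka\le5z/2$, which also holds if $a=0$. Therefore
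$$Z'=Z+\Delta_2=Y-\Lambda-\Delta_1\quad\text{satisfies}\quad\|Z'\|_{(k)}\le7z/2 .$$
Since $Y-\Delta_1$ has rank at most $3k$, we get $\sigma_{4k}(\Lambda)\le\sigma_k(Z')\le7z/(2k)$.

*Removing $J$.* Let $\Pi=I-FE^\top$. Its rows in $J$ vanish, and its other rows form $[-\Gamma\ \ I]$. Thus $\|\Pi\|_2^2\le10/9$, $\Delta_1\Pi=0$ and $\Lambda\Pi=\Lambda$. Expand
$$R=\Pi R\Pi^\top+FE^\top R+\Pi REF^\top .$$
By (3.1), $\|RE\|_2\le\eta/\sqrt{10}$. Each of the last two terms has rank at most $2k$ and norm at most $(10/9)\eta/\sqrt{10}$. Since $\|Z'\|_{(2k)}\le7z$, their inner products with $Z'$ sum to at most $5\eta z$.

For the first term, note that $Y'=\Pi^\top Y\Pi=\Lambda+\Pi^\top Z'\Pi$ is positive semidefinite of rank at most $k$. Hence
$$\langle\Pi R\Pi^\top,Z'\rangle=\langle R,Y'-\Lambda\rangle\le\|R_+^{1/2}Y'R_+^{1/2}\|_{(k)}\le k\eta^2+\tfrac{10}{9}\eta\|Z'\|_{(k)}\le k\eta^2+4\eta z .$$
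Finally, $|\langle R,\Delta_2\rangle|\le\eta a\le5\eta z/2$. Adding these bounds proves the lemma. ∎

*Proof of Theorem 3.1.* We have $\Sigma\succeq I$. Put $\Lambda=I-\Sigma^{-1}$, which commutes with $R$ and vanishes on $\ker P$. On an eigenvector with $b>1+\eta$, the eigenvalue of $\Lambda$ is at most $b-1$, and that of $R$ is $\eta^2/(b-1)$. The hypotheses of Lemma 3.2 therefore hold.

Write $\Sigma_*^{-1}=\Psi-Y$, and set $Z=\Sigma^{-1}-\Sigma_*^{-1}=Y-\Lambda-(\Psi-I)$. Let $\zeta_j$ be the eigenvalues of $\Sigma^{1/2}Z\Sigma^{1/2}$. Direct expansion gives
$$\mathcal L(B,\Sigma)-\mathcal L(B,\Sigma_*)=\langle R,Z\rangle-\sum_jh(1-\zeta_j).\tag{3.2}$$
We have $h(1-\zeta)\ge h(1+|\zeta|)$. The singular values of $\Sigma^{1/2}Z\Sigma^{1/2}$ dominate those of $Z$, because $\Sigma\succeq I$. By convexity, the sum in (3.2) is at least $k\,h(1+t)$, where $t=\|Z\|_{(k)}/k$. Thus
$$0\le\mathcal L(B,\Sigma)-\mathcal L(B,\Sigma_*)\le k\Big(\eta^2+12\eta t-\frac{t^2}{2(1+t)}\Big).$$
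It follows that $(1-24\eta)t^2\le(24\eta+2\eta^2)t+2\eta^2$. For $\eta\le2^{-8}$ this forces $t\le27\eta$, which proves part 1.

For part 2, write $\rho_j=\rho_\eta(b_j)$ and $p=\operatorname{rank}P$. Applying part 1 along a minimizing sequence gives
$$\mathcal L(B,\Sigma)=\ell_\eta+\sum_{j\le p}h\Big(\frac{b_j}{b_j-\rho_j}\Big)\le\mathrm{OPT}_k(B)+325k\eta^2 .$$
This bounds $\ell_\eta$. It also shows that the sum is at most $325k\eta^2$.

For $4k\le j\le p$, Lemma 3.2 gives $1-1/(b_j-\rho_j)\le94.5\eta<0.37$. Hence $b_j-\rho_j\le1+150\eta<1.6$ and $\rho_j\ge\eta/151$. The $j$th term of the sum is then at least $h(1+\eta/250)\ge\eta^2/250000$. Therefore $p\le4k+325\cdot250000\,k\le10^8k$. ∎

At large thresholds the algorithm makes no pivots, and convexity gives a weaker certificate.

**Proposition 3.3 (Certificate at a large threshold).** There is an absolute constant $c_1$ such that every state of Algorithm 1 with $\eta>\eta_0$ and $\sum_i|R_{ii}|\le\eta$ satisfies
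$$\operatorname{tr}f_\eta(B)\le\mathrm{OPT}_k(S)+c_1\eta k\tau .$$

*Proof.* We first bound the iterates. Since $I+R\preceq B$, each update gives $D_{ii}\le S_{ii}=1$. Also $(I+R)^{-1}\preceq B^{-1}+(1+\eta)^{-1}I$. Using $1/M_{ii}\le(M^{-1})_{ii}$ for $M\succ0$, the updated entry satisfies
$$1/D'_{ii}\le\kappa+1/\big((1+\eta_0)D_{ii}\big).$$
By induction, $1/(257\kappa)\le D_{ii}\le1$ while $\eta>\eta_0$.

Next choose a $k$-factor model $\Sigma_*$ with positive diagonal part and loss at most $\mathrm{OPT}_k(S)+1$. Lemma 2.4 with $r=k$ and $w(b)=h(\max\{b,1\})$ lets us assume that its diagonal part is at most $I$.

The inequalities $t\le2h(t)+2$ and $\mathrm{OPT}_k(S)\le\mathcal L(S,I)\le n\log\kappa$ give $\operatorname{tr}(\Sigma_*^{-1}S)\le4n\kappa$. Hence $\operatorname{tr}\Sigma_*^{-1}\le4n\kappa^2$. Adding $I/(4n\kappa^2)$ to $\Sigma_*$ lowers the trace term of the loss and raises the log-determinant by at most 1. We obtain a model with loss at most $\mathrm{OPT}_k(S)+2$ and diagonal part $D_*$ between $I/(4n\kappa^2)$ and $2I$.

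Let $W(X)=\operatorname{tr}f_\eta(e^{-X/2}Se^{-X/2})$ for diagonal $X$. Since $f_\eta\le h$, and $f_\eta(b)\le\eta\log b$ for $b\ge1$, formula (2.2) gives
$$W(\log D_*)\le\mathrm{OPT}_k(S)+2+k\eta\log(4n^2\kappa^2).$$
Appendix A shows that $W$ is convex, with gradient $-\operatorname{diag}(R)$ at $\log D$. Hence
$$W(\log D)\le W(\log D_*)+\eta\|\log D-\log D_*\|_2 .$$
The last norm is $O(\tau)$, and the constant 2 is absorbed because $\eta>\eta_0$. ∎

*Proof of Theorem 2.3.* Write $\mathrm{OPT}=\mathrm{OPT}_k(S)$. Ignore the limits on iterations and pivots, and consider the initial run of states whose recorded losses all exceed $\mathrm{OPT}+\delta$. By (2.3), $\Phi>\mathrm{OPT}$ throughout this run. We show inductively that its states are regular, and we bound its length.

*Large thresholds.* The initial state has $P=0$ and $\operatorname{diag}(R)=0$, so Proposition 3.3 applies to it. The proposition also applies before each halving with $\eta>\eta_0$. Steps from regular states do not increase $\Phi$. Therefore
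$$\Phi\le\mathrm{OPT}+2c_1\eta k\tau\tag{3.3}$$
up to and including the first state with $\eta=\eta_0$.

In this range $h(1+\eta)\ge\eta/514$. For large $c_0$, (2.3) would give $\ell\le\mathrm{OPT}$ at an irregular state. So these states are regular. By Lemma 2.4 and (3.3), each of the $O(\log 2n)$ large thresholds has $O(nk\tau)$ diagonal steps.

*Small thresholds.* For $\eta\le\eta_0$, put
$$\Theta=(\Phi-\mathrm{OPT})/\eta^2 .$$
It starts at $O(k\tau)$ by (3.3). A pivot lowers it by at least $1/(540k)$, and a diagonal step by at least $1/(3n)$.

Consider a halving from a regular state of the run. Condition (3.1) holds. Also $\ell_\eta\ge\ell>\mathrm{OPT}+\delta$, and $\mathrm{OPT}\ge\mathrm{OPT}_k(B)$ by Proposition 2.1. Theorem 3.1 gives
$$\delta<\ell_\eta-\mathrm{OPT}\le325k\eta^2,\qquad p=\operatorname{rank}P\le10^8k .\tag{3.4}$$
In particular, there are only $O(\tau)$ such halvings.

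For $b>1+\eta$,
$$\frac{f_\eta(b)}{\eta^2}=\frac{h(1+\eta)}{\eta^2}+\log\frac{(b-1)(1+\eta)}{b\,\eta}.$$
Halving $\eta$ increases this expression by at most $1/2+\log2<2$. The potential before halving is $\ell_\eta+\sum_{j\le p}f_\eta(b_j)$. Afterwards it is at most $\ell_\eta+\sum_{j\le p}f_{\eta/2}(b_j)$. By (3.4), the halving increases $\Theta$ by at most $975k+2p=O(k)$.

The initial value of $\Theta$ and all its increases thus total at most $c_2k\tau$, where $c_2$ is absolute and independent of $c_0$. If $c_0\ge3c_2$, then (2.3) and $h(1+\eta)\ge\eta^2/3$ again exclude irregular states. This closes the induction.

Since $\Theta$ stays positive, the run contains $O(k^2\tau)$ pivots and $O(nk\tau)$ diagonal steps at small thresholds. Its total length is $O(nk\tau^2)$. For large $c_0$, the state following the run is recorded within both limits, and its loss is at most $\mathrm{OPT}+\delta$. Every recorded model has at most $|T|+m=O(k^2\tau)$ factors. ∎

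## 4. Applications

Alt [2] minimizes the Frobenius error over a positive semidefinite low-rank term and an unrestricted diagonal. This problem is a limit of the likelihood problem near the identity.

**Corollary 4.1 (Frobenius approximation).** Let $A$ be symmetric, $1\le k\le n$ and $0<\delta\le1/2$. With $O(nk\log^2(n/\delta))$ exact eigendecompositions, one can find a diagonal $\widehat D$ and a matrix $\widehat U$ with $O(k^2\log(n/\delta))$ columns such that
$$\|A-\widehat D-\widehat U\widehat U^\top\|_F\le\inf_{D\ \mathrm{diagonal},\ U\in\mathbb R^{n\times k}}\|A-D-UU^\top\|_F+\delta\|A\|_F .$$
No sign condition is imposed on $D$ or $\widehat D$.

*Proof.* Normalize $\|A\|_F=1$, and call the infimum $\nu$. Put $\varepsilon=c\delta$ for a small absolute constant $c$. Choose a diagonal $\Delta$ and a matrix $Y\succeq0$ of rank at most $k$ with error at most $\min\{1,\nu+\varepsilon\}$. Since $\|\Delta+Y\|_2\le2$, the set $J=\{i:|\Delta_{ii}|>2\}$ has at most $k$ elements.

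Let $V=J^c$ and $N=A_{JJ}+I/(2\varepsilon)$. Define
$$Y'=\begin{pmatrix}N&A_{JV}\\A_{VJ}&A_{VJ}N^{-1}A_{JV}+Y_{VV}\end{pmatrix},\qquad\Delta'=\Big(-\frac{I}{2\varepsilon}\Big)\oplus\Delta_{VV}.$$
Then $Y'\succeq0$ has rank at most $2k$, and $\|A-\Delta'-Y'\|_F\le\nu+O(\varepsilon)$. Moreover, $I+\varepsilon(\Delta'+Y')$ is a $2k$-factor model.

Apply Theorem 2.3 to $S=I+\varepsilon A$, with rank $\min\{2k,n\}$ and tolerance $\varepsilon^4$. If either $\|S-\Sigma\|_F$ or $\mathcal L(S,\Sigma)^{1/2}$ is $O(\varepsilon)$, Taylor expansion of $h$ gives
$$\sqrt{2\mathcal L(S,\Sigma)}=(1+O(\varepsilon))\|S-\Sigma\|_F .$$
Hence $\|S-\widehat\Sigma\|_F\le\varepsilon(\nu+O(\varepsilon))$. Return $(\widehat\Sigma-I)/\varepsilon$. ∎

**Remark 4.2.** Lemma 3.2 also certifies fixed points of the original Alt, at any rank. At such a point, $R=A-D-UU^\top$ has zero diagonal and $RU=0$. Let $P$ project onto the range of $U$, and suppose (3.1) holds for some $\eta\ge\lambda_{\max}(R)$. Take $\Lambda=UU^\top$. Then no $k$-factor competitor improves the squared error by more than
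$$\max_{z\ge0}\big(2k\eta^2+24\eta z-z^2/k\big)=146k\eta^2 .$$

## 5. Hardness of low-rank plus diagonal fitting

Exact decompositions of fixed rank can be found in polynomial time [10]. Best fits are already hard at rank one. The reason is that a free diagonal favors the most concentrated vector in a multiple eigenspace. Finding that vector is a $2\to4$ norm problem, whose hardness is studied in [15]. We need instances with equal leverage scores, so we give a direct construction.

**Theorem 5.1 (One factor is NP-hard).** For rational correlation matrices $S$ with condition number at most 2, it is NP-hard to approximate either of the following to additive error $n^{-11}$:
$$\mathrm{OPT}_1(S),\qquad\inf_{D\ \mathrm{diagonal},\ u\in\mathbb R^n}\|S-D-uu^\top\|_F^2 .$$

*Proof.* Computing the clique number $\omega$ of a regular graph is NP-hard, by complementing cubic instances of independent set [16]. Start with a $d$-regular graph on $q$ vertices, with $d\ge1$ and $q$ large. Take $2q$ disjoint copies. The new graph has $N=2q^2$ vertices, edge set $\mathcal E$, and the same clique number.

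*A subspace with equal leverage scores.* Take a list of $H=\mathrm{poly}(N)$ vectors in $\{\pm1\}^N$ whose coordinates are uniform and four-wise independent under the uniform distribution on the list. Such a list can be built in polynomial time [17]. Put $t=q^{24}$. Let $X$ have the following $n$ rows:

- the vectors $e_i+e_j$ and $e_i-e_j$ for each edge $ij$, each repeated $tH$ times;
- the vector $s/q$ for each listed sign vector $s$, repeated $tdq^4$ times.

Every row has squared norm 2, and $X^\top X=\sigma I$ with $\sigma=tHd(2+q^2)$. Thus $G=XX^\top/\sigma$ is a rational projector with constant diagonal $\mu=2/\sigma=N/n$. For unit $x$,
$$\|Xx\|_4^4=tH\Big(3d+12\sum_{ij\in\mathcal E}x_i^2x_j^2\Big).$$
The Motzkin–Straus theorem [18] states that the last sum has maximum $(1-1/\omega)/2$. Hence
$$\beta:=\max_{Gv=v,\ \|v\|_2=1}\|v\|_4^4=\mu\,\frac{3d+6-6/\omega}{2d(2+q^2)}\le\mu .$$
Different values of $\omega$ give values of $\beta$ at least $\mu q^{-5}\ge n^{-2}$ apart.

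*Frobenius loss.* Let $A=G-\mu I$, which has zero diagonal. Optimizing the diagonal and the length of a factor in a unit direction $v$ reduces $\|A\|_F^2$ by
$$\gamma(v)=\frac{(v^\top Av)_+^2}{1-\|v\|_4^4},$$
interpreted as zero on coordinate vectors. The vector attaining $\beta$ gives $\gamma(v)=(1-\mu)^2/(1-\beta)$.

For an upper bound, write $\|Gv\|_2=\sin\varphi$ and $\sqrt\mu=\sin\varphi_0$. We may assume $\varphi_0<\varphi\le\pi/2$. Cauchy–Schwarz on the range and kernel of $G$ gives $\|v\|_\infty\le\cos(\varphi-\varphi_0)$. Also $v^\top Av=\sin(\varphi-\varphi_0)\sin(\varphi+\varphi_0)$. Therefore $\gamma(v)\le\sin^2(\varphi+\varphi_0)$.

If $\gamma(v)\ge(1-\mu)^2$, this implies $\cos\varphi\le3\sqrt\mu$. Then
$$\|v\|_4^4\le(\beta^{1/4}+3\sqrt\mu)^4=\beta+O(\mu^{5/4}).$$
Since $v^\top Av\le1-\mu$, we conclude that
$$\sup_v\gamma(v)=(1-\mu)^2+\beta+O(\mu^{5/4}).\tag{5.1}$$
The error is $O(\mu q^{-6})$, which is below the spacing of the possible values of $\beta$.

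Set $\varepsilon=n^{-4}$ and $S=I+\varepsilon A$. Its optimal squared Frobenius error is $\varepsilon^2(\|A\|_F^2-\sup_v\gamma(v))$. Knowing this to within $n^{-11}$ determines $\omega$.

*Likelihood.* Apply Theorem 3.1 with $B=S$, $k=1$ and $\eta=\varepsilon$. Here $P=0$, $\Sigma=I$, and $\|Re_i\|^2\le\mu\varepsilon^2$, so (3.1) holds. Every one-factor inverse $I-Z=\Psi-Y$ that improves on $I$ therefore has $\|Z\|_2\le27\varepsilon$. By (3.2), its improvement is
$$\varepsilon\langle A,Z\rangle-\tfrac12\|Z\|_F^2+O(n\varepsilon^3)\le\tfrac{\varepsilon^2}{2}\sup_v\gamma(v)+O(n\varepsilon^3).$$
Conversely, let $v$ attain $\beta$. Take $Z$ to be $\varepsilon(1-\mu)/(1-\beta)$ times the off-diagonal part of $vv^\top$. Then $I-Z$ is a one-factor inverse with improvement $\varepsilon^2\gamma(v)/2+O(n\varepsilon^3)$. Hence
$$\mathcal L(S,I)-\mathrm{OPT}_1(S)=\tfrac{\varepsilon^2}{2}\big((1-\mu)^2+\beta+O(\mu^{5/4})+O(n^{-3})\big).$$
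Accuracy $n^{-11}$ again determines $\omega$. ∎

The second obstruction comes from the sign of $UU^\top$. Making a low-rank matrix positive semidefinite by raising a few diagonal entries can encode the deletion of equations from an inconsistent linear system.

**Theorem 5.2 (Nearly linear rank is NP-hard).** Fix $c>0$. Given $k$ and a rational $S\succ0$ with condition number at most 2, it is NP-hard to distinguish the following cases:

1. $S$ is exactly a $k$-factor model.
2. Every model $\Sigma$ with at most $k(\log n)^c$ factors has $\mathcal L(S,\Sigma)>n^{-9}$ and $\|S-\Sigma\|_F>n^{-5}$.

The proof uses label cover. An instance consists of a bipartite multigraph with edge set $\mathcal E$, a finite set of labels, and a map $\pi_e$ on labels for each edge $e=(u,v)$. An edge is satisfied when $\pi_e$ sends the label of $u$ to the label of $v$. Dinur and Steurer [19] prove that, for every constant $c'$, it is NP-hard to distinguish satisfiable instances of size $N$ from those in which at most a fraction $(\log N)^{-c'}$ of the edges can be satisfied. Our linear system adapts the one of Arora, Babai, Stern and Sweedyk [20].

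*Proof.* Discard isolated vertices, and let $g=\lfloor(\log N)^{c'/2}/3\rfloor$. Introduce a variable $x_{u,a}$ for each vertex and label. Let $q$ be the number of variables, and put $s=2q|\mathcal E|$ and $k=2s$. Include $q\deg(u)$ copies of each equation $x_{u,a}=0$. Also include $gs+1$ copies of each equation
$$\sum_ax_{u,a}=1,\qquad\sum_{a:\pi_e(a)=b}x_{u,a}-x_{v,b}=0 .\tag{5.2}$$
Write these $n=\mathrm{poly}(N)$ equations as $Xx=y$, and set
$$M=2qXX^\top-yy^\top,\qquad\varepsilon=\frac1{10q^2n},\qquad S=I+\varepsilon M .$$
Since $\varepsilon\|M\|_2\le0.3$, the condition number is below 2.

*Satisfiable case.* Let $x$ be the indicator of a satisfying labeling. The vector $z=y-Xx$ has exactly $s$ nonzero entries, all equal to $-1$. Let $I_z$ be the coordinate projector onto its support. Then
$$yy^\top\preceq2Xxx^\top X^\top+2zz^\top\preceq2qXX^\top+2sI_z .$$
Thus $M+2sI_z$ is positive semidefinite, and its rank is at most $q+s\le k$. The decomposition
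$$S=(I-2\varepsilon sI_z)+\varepsilon(M+2sI_z)$$
is a $k$-factor model.

*Other case.* Suppose $\|S-D-L\|_2\le\varepsilon/(3n)$, with $D$ diagonal, $L\succeq0$ and $\operatorname{rank}L\le gs-q-1$. Then $D-I$ is within $\varepsilon/(3n)$ of a matrix of rank at most $gs$. So at most $gs$ of its diagonal entries exceed $\varepsilon/(3n)$ in magnitude. Delete the corresponding equations. A copy of every equation in (5.2) survives.

Call a label $a$ *free* at $u$ if every copy of $x_{u,a}=0$ was deleted, and let $F_u$ be the set of free labels. Counting deletions gives
$$\sum_{(u,v)\in\mathcal E}(|F_u|+|F_v|)\le2g|\mathcal E| .$$
At least half of the edges therefore have $|F_u||F_v|\le4g^2$. If every edge had a consistent pair of free labels, random free labels would satisfy an expected fraction at least $1/(8g^2)>(\log N)^{-c'}$. So some edge $e=(u,v)$ has $\pi_e(F_u)\cap F_v=\emptyset$.

From the equation $\sum_ax_{u,a}=1$, subtract the following surviving equations:

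- the second equation of (5.2) and the equation $x_{v,b}=0$, for each $b\in\pi_e(F_u)$;
- the equation $x_{u,a}=0$, for each $a$ with $\pi_e(a)\notin\pi_e(F_u)$.

The result is $0=1$. Thus some $\xi\in\{0,\pm1\}^n$, supported on surviving equations, has $X^\top\xi=0$ and $y^\top\xi=1$. It follows that
$$\xi^\top L\xi\le\varepsilon\,\xi^\top M\xi+\frac{2\varepsilon}{3n}\|\xi\|_2^2\le-\varepsilon/3,$$
which contradicts $L\succeq0$.

For $c'>2c+2$ and large $N$, we have $gs-q-1\ge k(\log n)^c$. Every model with that many factors therefore has $\|S-\Sigma\|_2>\varepsilon/(3n)\ge1/(30n^4)$. This gives the Frobenius bound. A loss of at most $n^{-9}$ would put all eigenvalues of $\Sigma^{-1}S$ within $O(n^{-9/2})$ of 1, forcing $\|S-\Sigma\|_2=O(n^{-9/2})$. This gives the likelihood bound. ∎

**Remark 5.3.** At the conditioning and accuracy of Theorem 5.2, Pivoted Alt uses $O(k^2\log n)$ factors. We do not know whether $k^{2-\gamma}\operatorname{polylog}n$ factors suffice in polynomial time for some $\gamma>0$.

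## Appendix A. Convexity of the large-threshold potential

This appendix proves the facts about $W$ used in Proposition 3.3. The convexity is an instance of the geodesic convexity of spectral functions [21].

Let $y_1(X)\ge\dots\ge y_n(X)$ be the logarithms of the eigenvalues of $S^{1/2}e^{-X}S^{1/2}$. For $1\le p\le n$, the variational formula for the top eigenvalue of the $p$th exterior power gives
$$\sum_{j\le p}y_j(X)=\max_{\|\xi\|_2=1}\ \log\sum_{|J|=p}\exp\Big(-\sum_{i\in J}X_{ii}\Big)\big((\wedge^pS^{1/2})\xi\big)_J^2 .$$
This is a maximum of log-sum-exp functions, so it is convex in $X$. For $p=n$ it is affine. Consequently,
$$\sum_j(y_j-t)_+=\max_{0\le p\le n}\Big(\sum_{j\le p}y_j-pt\Big)$$
is convex in $X$ for every $t$. For $\eta>\eta_0$,
$$f_\eta(e^y)=-1-y+\int_{-\infty}^{\log(1+\eta)}(y-t)_+\,e^t\,dt .$$
Summing over the eigenvalues shows that $W$ is convex.

Finally, $f_\eta$ is $C^1$ and $bf_\eta'(b)=\rho_\eta(b)$. With $B=e^{-X/2}Se^{-X/2}$, differentiating the trace gives
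$$\frac{\partial W}{\partial X_{ii}}=-\big(Bf_\eta'(B)\big)_{ii}=-R_{ii}.$$
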